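\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\lsym}{\lambda_{\mathrm{sym}}}

\title{On static band plans for multiclass spatial birth-and-death wireless networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiclass spatial birth-and-death network of Popineau and Baccelli, links of length $r$ on a large torus draw their frequency bands at random among $K$, and the critical arrival rate is explicit. This paper asks how far that rate can be raised by a \emph{static plan}, in which the bands of a link may depend on the positions of its two ends but not on the state of the network. We prove an upper bound for all static plans and all positive, continuous, non-increasing path-loss functions. We then construct plans which match it, up to a constant factor, in the following cases.

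Take single-band users, the path loss $(1+x)^{-\alpha}$ with $2<\alpha<3$, and link lengths uniform on $[r,(1+\varepsilon)r]$ with $0<\varepsilon\le 1/4$. As $r$ grows, the best plans multiply the critical rate by $\Theta(r^{\sigma(\alpha-2)})$, where $\sigma=0,\frac16,\frac12,\frac12$ for $K=1,2,3,4$, and $\sigma=1$ for $K\ge5$. These exponents come from a coloring problem in the plane. For links of length exactly $r$ and $2<\alpha<5/2$, the same holds for $K\neq2,4$, and for all $K$ if the chromatic number of the plane is seven. For every $\alpha>2$, six bands give the largest possible order of gain, $r^{\alpha-2}$. With multi-band users and exact lengths, this order is reached if the widest class uses at most $K/3-5\sqrt K$ bands, and is not reached if it uses more than $K/3$.
\end{abstract}

\section{Introduction}

The traffic that a device-to-device network can carry is limited by a feedback loop. Interference slows transmissions down, and slow transmissions stay longer and create more interference. Sankararaman and Baccelli~\cite{SB} described this loop by a spatial birth-and-death process of transmitter-receiver pairs and found its critical arrival rate.

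In~\cite{PB}, Popineau and Baccelli added bandwidth partitioning. There are $K$ bands. With probability $p_j$, a user needs $j$ of them and has a file of mean size $L_j$. If the bands are drawn uniformly at random, the critical rate on a torus $\D$ is
\begin{equation}\label{eq:PB}
\lsym=\frac{K\ell(r)}{\langle\ell_\D\rangle\,\mathfrak L},\qquad
\langle\ell_\D\rangle=\int_\D\ell(|x|)\diff x,\qquad \mathfrak L=\sum_j jp_jL_j,
\end{equation}
where $\ell$ is the path-loss function and $r$ the link length. That paper raises the question of the best allocation and leaves non-symmetric allocations open. To our knowledge, \eqref{eq:PB} is the best rate in the literature for a static allocation in this model.

There is reason to expect much more. When $\ell(x)=(1+x)^{-\alpha}$ with $\alpha>2$, the integral $\langle\ell_\D\rangle$ is dominated by transmitters which land next to the receiver of another link. This near-far effect makes $\lsym$ of order $r^{-\alpha}$, whereas interferers at distances comparable to $r$ would allow the order $r^{-2}$. One can try to keep the transmitters of each band away from its receivers. However, every location has to send and to receive in every direction, and there are only $K$ bands.

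The goal of the present paper is to find how much of the missing factor $r^{\alpha-2}$ can be recovered. We work under three assumptions. (i) The bands of a user are chosen once, on arrival, and may depend on the positions of its two ends but not on the state of the network. (ii) As in~\cite{PB}, rates are linear in the signal-to-interference-plus-noise ratio, and the torus is large compared with $r$. (iii) Link lengths are either \emph{fixed}, equal to $r$ as in~\cite{PB}, or \emph{spread} uniformly over an interval $[r,(1+\varepsilon)r]$, where $\varepsilon>0$ may be arbitrarily small.

The answer is a staircase in $K$. For single-band users, spread lengths and $2<\alpha<3$, two bands recover the sixth root of the missing factor. Three bands recover its square root, a fourth band changes only the constant, and five bands recover all of it. For fixed lengths and $2<\alpha<5/2$, we obtain the same answer except at $K=2$ and $K=4$, where our bounds match only if the chromatic number of the plane is seven. For every $\alpha>2$, six bands recover the whole factor.

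The first part of the proof is an impossibility result. From any stable plan we extract one interference profile per band. We show that a typical link runs from a point where the profile of some band is high to a point where it is much lower, and that the profiles have a limited range. Rounding their logarithms then colors a distance graph in the plane, and a high arrival rate would color it with too few colors. The second part builds plans from hexagonal colorings and from stripes.

The closest earlier idea is due to Xi and Yeh~\cite{XY}. They forbid a node of a finite network to send and receive on the same band, and relate the number of bands required to the chromatic number by giving each node half of the bands. In graph theory, this is arc coloring~\cite{HE,PR}. It corresponds to the case of two levels and single-band users in our labellings, and labellings with more levels go back to work on monochromatic paths~\cite{Ch}. Our model has no hard constraint. What is new is that stochastic stability itself forces the labelling, and that the number of levels sets the exponent of the capacity. We also borrow two devices from~\cite{BHMR}: averaging over random copies of a finite distance graph, and stripes of width $\sqrt3/2$. The matching upper bounds for $K=2,4$ with spread lengths use Voronov's coloring theorem~\cite{Vo}.

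\subsection*{Organization of the paper}

Section~\ref{sec:framework} defines the network. Section~\ref{sec:prelim} gives the critical rate of an arbitrary plan and the coloring facts that we need. The main results, Theorems~\ref{thm:single} and~\ref{thm:wide}, are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:other} treats singular and steep path-loss functions, and Section~\ref{sec:discussion} lists what remains open. Two technical proofs are given in the Appendix.

\section{Mathematical framework}\label{sec:framework}

\subsection{Network setup}

Let $\D$ be the square torus of side $S$, with distance $|x-x'|$. Fix $r>0$ and $0\le\varepsilon\le1/4$. Transmitters arrive as a Poisson rain of intensity $\lambda$ on $\D$. The receiver of a transmitter at $y$ is at $z=y+\xi$, where $\xi$ has a uniform direction and an independent length, uniform on $[r,(1+\varepsilon)r]$. The case $\varepsilon=0$ is that of~\cite{PB}.

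Independently, a user has \emph{width} $j\in\{1,\dots,K\}$ with probability $p_j$. It then carries an exponential file of mean $L_j>0$. We write $J=\max\{j:p_j>0\}$ for the largest width.

\subsection{Band plans}

A \emph{plan} is a measurable function $q(C\mid y,z)\geq0$, defined for the non-empty sets $C\subseteq\{1,\dots,K\}$, such that $\sum_{|C|=j}q(C\mid y,z)=1$ for each $j\le J$. A user of width $j$ with ends $(y,z)$ receives the set $C$ of $j$ bands with probability $q(C\mid y,z)$, and transmits on it until it leaves. A plan is \emph{blind} if it does not depend on $(y,z)$. The \emph{symmetric} plan of~\cite{PB} is $q(C)=1/\binom K{|C|}$.

A user is thus a point $e=(y,z,C)$ of the compact space $E$ of triples with $r\le|y-z|\le(1+\varepsilon)r$. Users arrive with intensity $\lambda\nu$, where
\[
\nu(\mathrm dy,\mathrm dz,C)=p_{|C|}\,q(C\mid y,z)\,\Proba[y+\xi\in\mathrm dz]\diff y .
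\]

\subsection{Wireless interactions and departure rates}

The path-loss function $\ell:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, and the noise power is $\mathcal N_0>0$. For $e=(y,z,C)$ and $e'=(y',z',C')$, set
\[
w(e)=\frac{L_{|C|}}{|C|\,\ell(|y-z|)},\qquad a(e,e')=|C\cap C'|\,\ell(|z-y'|).
\]
As in~\cite{PB}, a user $e$ of the configuration $\Phi$ leaves at rate
\begin{equation}\label{eq:rate}
\frac1{w(e)\big(\mathcal N_0+\sum_{e'\in\Phi\setminus\{e\}}a(e,e')\big)} .
\end{equation}

\subsection{Conventions and notation}

Throughout, $S\ge c_1r$, where $c_1$ is a sufficiently large constant depending only on $K$ and $\varepsilon$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$, $\varepsilon$, $(p_j,L_j)_j$, and on the exponents $\alpha,\gamma$ when these appear. In particular they do not depend on $r$, $S$, $\mathcal N_0$ or the plan. The \emph{power-law case} means that $\ell(x)=(1+x)^{-\alpha}$ with $\alpha>2$, and that $r\ge1$.

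\begin{table}[h]
\centering
\begin{tabular}{|l||l|}\hline
Notation & Description\\ \hline\hline
$K$, $J$ & Number of bands, largest width\\ \hline
$\lambda_c(q)$, $\lsym$ & Critical rate of the plan $q$, of the symmetric plan\\ \hline
$\Lambda$, $G$ & $\sup_q\lambda_c(q)$, and the gain $\Lambda/\lsym$\\ \hline
$t_b$, $H_b$ & Transmitter and interference profiles of band $b$\\ \hline
$\chi$ & Largest chromatic number of an admissible graph\\ \hline
\end{tabular}
\caption{Main notation}
\end{table}

\section{Preliminary properties and definitions}\label{sec:prelim}

\subsection{Stability}

\begin{definition}
Start the network empty, and consider the first time after the first arrival at which it is empty again. The network is \emph{stable} if this time has finite mean, and \emph{transient} if it is infinite with positive probability.
\end{definition}

For bounded measurable $f$ on $E$, let
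\[
Tf(e)=w(e)\int_Ea(e,e')f(e')\,\nu(\mathrm de'),\qquad \rho(T)=\lim_{n\to\infty}\|T^n1\|_\infty^{1/n}.
\]

\begin{theorem}\label{thm:criterion}
For any plan $q$, let $\lambda_c(q)=1/\rho(T)$. The network is stable if $\lambda<\lambda_c(q)$ and transient if $\lambda>\lambda_c(q)$.
\end{theorem}

The proof is in Appendix A. It combines known tools, namely the discretization of~\cite{SB,PB} and a smoothed form of the weighted maximum used by Shneer and Stolyar~\cite{SS}. See~\cite{PS} for related work on instability. We define the best critical rate and the \emph{gain} by
\[
\Lambda=\sup_q\lambda_c(q),\qquad G=\Lambda/\lsym\ \ge 1,
\]
where $\lsym$ is the critical rate of the symmetric plan.

It is convenient to write $T$ band by band. Let $\ell*t(x)=\int_\D\ell(|x-y|)t(y)\diff y$. Then
\begin{equation}\label{eq:bands}
\begin{aligned}
Tf(y,z,C)&=w(y,z,C)\sum_{b\in C}\ell*t^f_b(z),\\
t^f_b(y)&=\sum_{U\ni b}p_{|U|}\,\E\big[q(U\mid y,y+\xi)f(y,y+\xi,U)\big].
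\end{aligned}
\end{equation}

\begin{lem}\label{lem:profiles}
\begin{itemize}
\item[$i)$] If $f\ge1$ is bounded and $Tf\le sf$ holds $\nu$-almost everywhere, then $\lambda_c(q)\ge1/s$.
\item[$ii)$] Let $0<\lambda<\lambda_c(q)$ and $\Theta=\lambda p_JL_J/(J\ell(r))$. There are measurable functions $t_1,\dots,t_K$ on $\D$, bounded above and away from zero, such that, with $H_b=\ell*t_b$,
\begin{equation}\label{eq:super}
t_b(y)\ge\Theta\sum_{C\ni b,\ |C|=J}\E\big[q(C\mid y,y+\xi)\,H_b(y+\xi)\big]\quad\text{for all }b,y.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
In $i)$, induction gives $T^{n+1}1\le T^{n+1}f\le s^nTf$ everywhere, so $\rho(T)\le s$.

In $ii)$, the function $f=\sum_{n\ge0}(\lambda T)^n1$ is bounded and satisfies $f=1+\lambda Tf$. Let $t_b=t_b^f+\delta$, where $\delta>0$ is such that $\lambda K\delta\langle\ell_\D\rangle\max w\le1$. By~\eqref{eq:bands}, $f(y,z,C)\ge\lambda w(y,z,C)\sum_{b\in C}H_b(z)$. Insert this in the definition of $t_b^f$ and keep only the sets of size $J$, for which $w\ge L_J/(J\ell(r))$.
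\end{proof}

\subsection{Blind plans}

Dropping the symmetry assumption without using positions gains nothing. Define $\bar\ell$ by $1/\bar\ell=\E[1/\ell(|\xi|)]$, so that $\bar\ell=\ell(r)$ when $\varepsilon=0$.

\begin{lem}\label{lem:blind}
For a blind plan, let $Q$ be the $K\times K$ matrix with entries $Q_{bb'}=\sum_{C\ni b,b'}p_{|C|}q(C)L_{|C|}/|C|$. Then
\[
\lambda_c(q)=\frac{\bar\ell}{\langle\ell_\D\rangle\rho(Q)}\le\frac{K\bar\ell}{\langle\ell_\D\rangle\mathfrak L}=\lsym .
\]
\end{lem}

\begin{proof}
The operator $T$ preserves the functions of the form $g(C)/\ell(|y-z|)$. It acts on $g$ by the matrix $(\langle\ell_\D\rangle/\bar\ell)XY$, where $X_{Cb}=\mathbf 1_{b\in C}L_{|C|}/|C|$ and $Y_{bU}=\mathbf 1_{b\in U}p_{|U|}q(U)$. The function with $g=1$ is bounded above and away from zero, so this matrix has spectral radius $\rho(T)$. Now $\rho(XY)=\rho(YX)$ and $YX=Q$. The matrix $Q$ is symmetric and its entries add up to $\mathfrak L$, so $\rho(Q)\ge\mathfrak L/K$. Equality holds when the row sums are equal, as they are for the symmetric plan.
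\end{proof}

This recovers~\eqref{eq:PB}. In the power-law case, $\lsym\asymp r^{-\alpha}$.

\subsection{Colorings and labellings}

Call a finite graph with vertices in $\R^2$ \emph{admissible} if all its edges have length in $[1,1+\varepsilon/2]$. Let $\chi$ be the largest chromatic number of an admissible graph. By the de Bruijn--Erd\H os theorem~\cite{dBE}, $\chi$ is the least number of colors with which the plane can be colored so that points at a distance in $[1,1+\varepsilon/2]$ get different colors. The hexagonal coloring recalled in Section~\ref{ssec:hex} gives $\chi\le7$. We use the following lower bounds.

\begin{itemize}
\item Voronov~\cite[Theorem 1.1]{Vo} proved that, for every $\eta>0$, at least seven colors are needed when all distances in $[1-\eta,1+\eta]$ are forbidden. By rescaling, $\chi=7$ whenever $\varepsilon>0$.
\item If $\varepsilon=0$, then $\chi$ is the chromatic number $\chi(\R^2)$ of the plane, and $\chi\ge5$ by~\cite{dG}. The recent preprint~\cite{OA} gives $\chi\ge6$, which our theorems do not require.
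\end{itemize}

\begin{definition}
An \emph{$m$-labelling} of a graph assigns a vector $\phi(v)\in\{0,\dots,m-1\}^K$ to each vertex, so that for every ordered pair $(u,v)$ of adjacent vertices, $\phi_b(u)>\phi_b(v)$ for at least $J$ values of $b$.
\end{definition}

We define the exponent
\begin{equation}\label{eq:sigma}
\sigma=\begin{cases}
0&\text{if }K<2J,\\
1/(\chi-1)&\text{if }K=2J,\\
1/2&\text{if }2J<K<3J,\text{ or }(J,K)=(1,3),\text{ or }(J,K,\chi)=(1,4,7),\\
1&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lem}\label{lem:label}
If $\sigma>0$, some admissible graph has no $(1/\sigma)$-labelling. If $\sigma=0$, some admissible graph has no $m$-labelling for any $m$.
\end{lem}

\begin{proof}
A single edge has no $1$-labelling. Its two orientations need disjoint sets of $J$ coordinates, so it has no labelling at all if $K<2J$. If $K=2J$, adjacent labels differ in every coordinate. Then $\phi_1$ is a proper coloring, and a graph of chromatic number $\chi$ has no $(\chi-1)$-labelling.

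In a $2$-labelling of a triangle, each coordinate decreases along at most two of the six ordered pairs. This forces $6J\le2K$.

Finally, adjacent labels are always incomparable in the coordinate-wise order. By the theorems of Sperner and Dilworth, $\{0,1\}^K$ can be partitioned into $\binom K{\lfloor K/2\rfloor}$ chains. Coloring each vertex by the chain of its label turns a $2$-labelling into a proper coloring. It uses three colors if $K=3$ and six if $K=4$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:single}
Consider the power-law case with single-band users ($J=1$), and let
\[
\sigma_1=0,\qquad\sigma_2=\tfrac16,\qquad\sigma_3=\sigma_4=\tfrac12,\qquad\sigma_K=1\quad(K\ge5).
\]
Then $G\asymp r^{\sigma_K(\alpha-2)}$ in each of the following cases:
\begin{itemize}
\item[$i)$] $\varepsilon>0$ and $\alpha<3$, for every $K$;
\item[$ii)$] $\varepsilon=0$ and $\alpha<5/2$, for $K\notin\{2,4\}$, and for every $K$ if $\chi(\R^2)=7$;
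\item[$iii)$] $K=1$ or $K\ge6$, for every $\varepsilon\in[0,1/4]$ and $\alpha>2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:wide}
Consider the power-law case with largest width $J$.
\begin{itemize}
\item[$i)$] If $J>K/2$, then $G\asymp1$. If $J\le K/2$, then $G\gtrsim r^{c}$ for some $c=c(\alpha)>0$.
\item[$ii)$] If $J>K/3$, then $G\lesssim r^{(\alpha-2)/2}$.
\item[$iii)$] If $J\le K/6$, or if $\varepsilon=0$ and $J\le K/3-5\sqrt K$, then $G\asymp r^{\alpha-2}$.
\end{itemize}
\end{theorem}

We first bound the critical rate of every plan. We then give two families of plans, and compare the bounds in Section~\ref{ssec:end}.

\subsection{A bound for all plans}

Fix a graph $\Gamma$ given by Lemma~\ref{lem:label}. It is an edge, a triangle or a fixed admissible graph of chromatic number $\chi$. We may therefore assume that its vertices are within distance $d_0\geq1$ of the origin, where $d_0$ depends only on $\varepsilon$. Set
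\[
R=9d_0r,\qquad A=\int_{|x|\le R}\ell(|x|)\diff x,\qquad\kappa=\frac A{R^2\ell(R)}\ \ge\pi .
\]
The ratio $\kappa$ measures the strength of the near-far effect.

\begin{theorem}\label{thm:upper}
For every positive, continuous and non-increasing $\ell$, and with $\sigma$ as in~\eqref{eq:sigma},
\[
\Lambda\lesssim\frac{\ell(r)}A\,\kappa^\sigma ,
\]
where the constant does not depend on $\ell$. In the power-law case, $G\lesssim r^{\sigma(\alpha-2)}$.
\end{theorem}

We work in the square $W=[-3d_0r,3d_0r]^2$, whose diameter is at most $R$. Since the torus is large, distances in $W$ are Euclidean. The following lemma is proved in Appendix B.

\begin{lem}\label{lem:window}
Let $t$ be bounded, measurable and positive on $W$. Set $h(x)=\int_W\ell(|x-y|)t(y)\diff y$ and $\underline h=\ell(R)\int_Wt$. Then $h\ge\underline h$ on $W$, and
\[
\int_W\frac h{\underline h}\le\kappa R^2,\qquad\int_W\frac th\le\frac{4\pi R^2}A .
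\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a plan and $0<\lambda<\lambda_c(q)$. Let $\Theta$ and $t_b$ be given by Lemma~\ref{lem:profiles}. Let $h_b$ and $\underline h_b$ be associated with $t_b$ as in Lemma~\ref{lem:window}. Note that $0<h_b\le H_b$ on all of $\D$.

\emph{Step 1: the profiles decrease along a typical link.} Define
\[
F(y,z)=\min_{|C|=J}\ \sum_{b\in C}\frac{h_b(z)}{h_b(y)} .
\]
Divide~\eqref{eq:super} by $h_b(y)$ and sum over $b$. Since $q(\cdot\mid y,z)$ is a probability on the sets of size $J$, we get $\Theta\,\E F(y,y+\xi)\le\sum_bt_b(y)/h_b(y)$. Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:downhill}
\Theta A\int_W\E F(y,y+\xi)\diff y\le4\pi KR^2 .
\end{equation}

\emph{Step 2: a good copy of $\Gamma$.} Place each vertex $v$ at $x_v=X+rs\,Ov$, where $X$, $O$ and $s$ are independent. Here $X$ is uniform on the disc of radius $d_0r$ about the origin, $O$ is a uniform rotation, and $s$ is uniform on $[1,(1+\varepsilon)/(1+\varepsilon/2)]$. All the points $x_v$ lie in $W$. Given $(s,O)$, each of them has a density bounded by $81/(\pi R^2)$.

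For an edge $uv$, the vector $x_v-x_u$ is isotropic and depends only on $(s,O)$. If $\varepsilon=0$, it has the law of $\xi$. If $\varepsilon>0$, its length is uniform on a subinterval of $[r,(1+\varepsilon)r]$ of length at least $\varepsilon r/3$. In both cases its law is at most three times that of $\xi$. Consider
\[
Z=\sum_{v}\sum_b\frac{h_b(x_v)}{\kappa\,\underline h_b}+\Theta A\sum_{(u,v)}F(x_u,x_v),
\]
where the last sum runs over ordered adjacent pairs. By Lemma~\ref{lem:window} and~\eqref{eq:downhill}, $\E Z\le c_2$ for some $c_2\ge1$ depending only on $\Gamma$ and $K$. Fix a placement with $Z\le c_2$.

\emph{Step 3: rounding.} Let $M=\Theta A/c_2$. For all $v$ and $b$, we have $1\le h_b(x_v)/\underline h_b\le c_2\kappa$. For every ordered adjacent pair, $F(x_u,x_v)\le1/M$, so at least $J$ bands satisfy $h_b(x_u)\ge Mh_b(x_v)$. If $M>1$, it follows that
\[
\phi_b(v)=\big\lfloor\log_M\big(h_b(x_v)/\underline h_b\big)\big\rfloor
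\]
is an $m$-labelling of $\Gamma$ for every integer $m$ with $M^m>c_2\kappa$. By the choice of $\Gamma$, we must have $M\le(c_2\kappa)^\sigma$. This reads $\lambda\lesssim\ell(r)\kappa^\sigma/A$, which proves the first claim.

In the power-law case, $A\asymp1$, $\kappa\asymp r^{\alpha-2}$ and $\ell(r)\asymp\lsym$, which proves the second.
\end{proof}

\subsection{Plans based on hexagons}\label{ssec:hex}

If $K\ge nJ$, we can form $n$ disjoint \emph{blocks} of $J$ bands. Sending a user of width $j$ to a block means giving it the first $j$ bands of that block. Let $\theta=1$ if $\varepsilon>0$, and $\theta=1/2$ if $\varepsilon=0$.

\begin{theorem}\label{thm:hex}
In the power-law case, let $0<\gamma\le\alpha-2$ with $\gamma<\theta$. Let $(n,m)$ be one of $(2,6)$, $(3,2)$ and $(5,1)$. If $K\ge nJ$, then $G\gtrsim r^{\gamma/m}$.
\end{theorem}

\begin{proof}
\emph{The plan.} In the classical periodic $7$-coloring of the tiling by regular hexagons of side $s$, tiles have diameter $2s$, and distinct tiles of one color are at least $\sqrt7s$ apart. Take $s=0.48r$. The coloring has two orthogonal periods, which we align with the axes. Since the torus is large, we can stretch each axis by a factor in $[1,1.02]$ so that both periods divide $S$. Tiles now have diameter less than $r$, and tiles of one color are more than $5r/4$ apart. Assign boundary points measurably to adjacent tiles. The two ends of any link then have different colors.

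The set $\{0,\dots,m\}^n$ contains seven pairwise incomparable vectors:
\begin{itemize}
\item for $(n,m)=(2,6)$, the vectors $(i,6-i)$;
\item for $(n,m)=(3,2)$, the vector $(1,1,1)$ and the six permutations of $(0,1,2)$;
\item for $(n,m)=(5,1)$, any seven of the ten vectors with exactly two ones.
\end{itemize}
Attach one of them to each color, and let $\psi(x)$ be the vector attached to the color of $x$. Send the link $(y,z)$ to the first block $i=i(y,z)$ such that $\psi_i(y)>\psi_i(z)$.

\emph{Receivers near a boundary.} Let $d(z)$ be the distance from $z$ to the union of the sides of the tiles, and let $g(z)=(1+d(z))^{-\gamma}$. For $0<s\le r$, the point $y+\xi$ falls in a given strip of width $2s$ with probability $\lesssim(s/r)^\theta$. Indeed, if $\varepsilon>0$, then $\xi$ has a density $\lesssim r^{-2}$ supported in a disc of radius $2r$. If $\varepsilon=0$, we use that the cosine of a uniform angle falls in an interval of length $\eta$ with probability $\lesssim\sqrt\eta$.

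Only a bounded number of sides lie within $3r$ of $y$. Hence $\Proba[d(y+\xi)\le s]\lesssim(s/r)^\theta$ for $s\le r$. Since $\gamma<\theta$, we obtain, uniformly in $y$,
\begin{equation}\label{eq:boundary}
r^\gamma\,\E g(y+\xi)\le1+\int_1^\infty\Proba\big[d(y+\xi)\le ru^{-1/\gamma}\big]\diff u\lesssim1 .
\end{equation}

\emph{A test function.} Let $M=r^{\gamma/m}\ge1$ and
\[
f(y,z,C)=M^{\psi_i(z)}+M^mg(z),\qquad i=i(y,z).
\]
Let $b$ be a band of block $i$. A link sent to this block satisfies $\psi_i(z)\le\psi_i(y)-1$. Thus $t_b^f(y)=0$ if $\psi_i(y)=0$. Otherwise, by~\eqref{eq:boundary},
\[
t_b^f(y)\le M^{\psi_i(y)-1}+r^\gamma\,\E g(y+\xi)\lesssim M^{\psi_i(y)-1}.
\]
The function $\psi$ is constant on the open disc of radius $d(z)$ about $z$. The integral of $\ell(|z-\cdot|)$ outside this disc is $\lesssim(1+d(z))^{2-\alpha}\le g(z)$. Therefore
\[
\ell*t_b^f(z)\lesssim M^{\psi_i(z)-1}+M^{m-1}g(z).
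\]
Since $w\lesssim r^\alpha$, equation~\eqref{eq:bands} gives $Tf\lesssim r^\alpha M^{-1}f$, $\nu$-almost everywhere. By Lemma~\ref{lem:profiles}, $\lambda_c(q)\gtrsim r^{-\alpha}M\asymp\lsym\,r^{\gamma/m}$.
\end{proof}

\subsection{Plans based on stripes}

The condition $\gamma<\theta$ comes from receivers close to the boundary of a tile. With more bands, we can leave a gap between the transmitters and the receivers of each band.

\begin{theorem}\label{thm:stripes}
In the power-law case, assume that $K\ge6J$, or that $\varepsilon=0$ and $J\le K/3-5\sqrt K$. Then $\Lambda\gtrsim r^{-2}$, that is, $G\gtrsim r^{\alpha-2}$.
\end{theorem}

\begin{proof}
Write $\|u\|$ for the distance from $u$ to the nearest integer, and let $0<\delta<1/4$. A \emph{pattern} is a pair $(k,\omega)$ with $k\in S^{-1}\Z^2$, $|k|\le1/r$ and $\omega\in\R/\Z$. It \emph{accepts} the link $(y,z)$ if
\[
\|k\cdot y-\omega\|\le\tfrac14-\delta\qquad\text{and}\qquad\|k\cdot z-\omega\|\ge\tfrac14+\delta .
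\]
These conditions place $\omega$ in two arcs of length $\frac12-2\delta$, centered at $k\cdot y$ and at $k\cdot z+\frac12$. The accepted phases $\omega$ thus contain a closed arc of length
\begin{equation}\label{eq:arc}
\|k\cdot\xi\|-2\delta,\qquad \xi=z-y,
\end{equation}
whenever this number is non-negative.

Suppose that patterns are attached to bands so that every link is accepted by at least $J$ bands, with $\delta$ depending only on $K$. Give each user only bands which accept its link. A transmitter $y'$ and a receiver $z$ which share a band then satisfy $\|k\cdot(y'-z)\|\ge2\delta$, hence $|y'-z|\ge2\delta r$. It follows that, $\nu$-almost everywhere,
\begin{equation}\label{eq:separated}
T1\lesssim r^\alpha\int_{|x|\ge2\delta r}|x|^{-\alpha}\diff x\lesssim r^2,
\end{equation}
and Lemma~\ref{lem:profiles} gives the result. It remains to choose the patterns.

\emph{The case $K\ge6J$.} Choose $P\in[2r,2.04r]$ with $S/P$ an integer, and let $\delta=1/200$. Attach to six blocks the six patterns with $k\in\{(1/P,0),(0,1/P)\}$ and $\omega\in\{0,\frac13,\frac23\}$. One coordinate of $\xi$ has absolute value in $[r/\sqrt2,5r/4]$. For the corresponding $k$, we get $0.346\le|k\cdot\xi|\le0.625$. The length~\eqref{eq:arc} is then more than $1/3$, so one of the three phases is accepted.

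\emph{The case $\varepsilon=0$ and $J\le K/3-5\sqrt K$.} Let $n=\lfloor\sqrt K\rfloor$, which is at least $15$, and $\delta=1/(2n)$. For $0\le i<n$, let $u_i$ be the unit vector of angle $\pi i/n$, and let $k_i$ be a point of $S^{-1}\Z^2$ nearest to $u_i/(\sqrt3r)$. Attach to $n^2$ bands the patterns $(k_i,l/n)$, with $0\le i,l<n$.

Let $\vartheta$ be the angle of $\xi$, and let $\varphi(x)=\|\cos(x)/\sqrt3\|$. Since we may assume $S\ge nr$, we have $|k_i|\le 1/r$ and $\|k_i\cdot\xi\|\ge\varphi(\vartheta-\pi i/n)-1/n$. By~\eqref{eq:arc}, at least $n\varphi(\vartheta-\pi i/n)-3$ phases are accepted for $k_i$. The function $\varphi$ is $\pi$-periodic and $(1/\sqrt3)$-Lipschitz, and its mean is
\[
\frac2\pi\left[\int_0^{\pi/6}\Big(1-\frac{\cos x}{\sqrt3}\Big)\diff x+\int_{\pi/6}^{\pi/2}\frac{\cos x}{\sqrt3}\diff x\right]=\frac13 .
\]
Hence $\sum_i\varphi(\vartheta-\pi i/n)\ge n/3-1$. Every link is therefore accepted by at least $n^2/3-4n\ge K/3-5\sqrt K$ bands.
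\end{proof}

\subsection{Proof of the main results}\label{ssec:end}

In each case of Theorem~\ref{thm:single}, the exponent~\eqref{eq:sigma} equals $\sigma_K$, so Theorem~\ref{thm:upper} gives the upper bound. For $K=1$, the lower bound is $G\ge1$. In cases $i)$ and $ii)$ we have $\alpha-2<\theta$, and Theorem~\ref{thm:hex} with $\gamma=\alpha-2$ gives the lower bound for all $K\ge2$. In case $iii)$ with $K\geq6$, it is given by Theorem~\ref{thm:stripes}.

For Theorem~\ref{thm:wide}, note that $\sigma=0$ if $J>K/2$, that $\sigma\le1/2$ if $J>K/3$, and that $\sigma\le1$ always. The upper bounds thus follow from Theorem~\ref{thm:upper}. The lower bound for $J\le K/2$ is Theorem~\ref{thm:hex} with $(n,m)=(2,6)$ and $\gamma=\min(\alpha-2,1/3)$. The lower bound in $iii)$ is Theorem~\ref{thm:stripes}. \qed

\section{Singular and steep path-loss functions}\label{sec:other}

\subsection{The pure power law}

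For $\ell(x)=x^{-\alpha}$, the integral $\langle\ell_\D\rangle$ diverges, and the single-band network is unstable at every arrival rate~\cite{SB}. The rates~\eqref{eq:rate} remain well defined, because almost surely no transmitter coincides with a receiver.

\begin{theorem}\label{thm:singular}
Let $\ell(x)=x^{-\alpha}$ with $\alpha>2$. If $\sigma<1$, the network is transient for every plan and every $\lambda>0$. If $K\ge6J$, some plan is stable for all $\lambda<cr^{-2}$, with $c\asymp1$.
\end{theorem}

For single-band users, three bands are thus never enough, and neither are four if lengths are spread. Six bands are enough.

\begin{proof}
Let $\ell_n=\min(\ell,n)$ with $n>r^{-\alpha}$. For this path loss, the bound of Theorem~\ref{thm:upper} is a constant times $\ell(r)A^{\sigma-1}(R^2\ell(R))^{-\sigma}$, and $A\to\infty$ as $n\to\infty$. If $\sigma<1$, any given $\lambda$ thus exceeds the critical rate for some $\ell_n$. Passing from $\ell_n$ to $\ell$ leaves $w$ unchanged and lowers the departure rates. The proof of transience in Appendix A uses only upper bounds on these rates, so it still applies.

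Under the stripe plan, only distances of at least $2\delta r$ matter. Hence $\ell$ and $\ell_n$ define the same process for large $n$, and~\eqref{eq:separated} holds for $\ell_n$.
\end{proof}

\subsection{A topological obstruction for three bands}

Some restriction on $\alpha$ is necessary in cases $i)$ and $ii)$ of Theorem~\ref{thm:single}. We use Hopf's theorem~\cite{Ho}: for every continuous map from a closed Riemannian surface to $\R^2$ and every $r>0$, the two ends of some geodesic of length $r$ have the same image.

\begin{theorem}\label{thm:hopf}
In the power-law case with $K\le3$, and for every $\alpha>2$, we have $G\lesssim r$ if $\varepsilon=0$, and $G\lesssim r^2$ if $\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $k=1$ if $\varepsilon=0$, and $k=2$ otherwise. Fix a plan and $0<\lambda<\lambda_c(q)$, and take $\Theta$, $t_b$ and $H_b$ from Lemma~\ref{lem:profiles}. The triangle inequality gives
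\begin{equation}\label{eq:harnack}
H_b(x)\le(1+|x-x'|)^\alpha H_b(x'),
\end{equation}
so $H_b$ is continuous. Apply Hopf's theorem to the map $(H_b/H_1)_{2\le b\le K}$, padded with zeros if $K<3$. We obtain $y_0$ and $z_0$ at distance $r$ such that $H_b(z_0)/H_b(y_0)$ does not depend on $b$. Exchanging the two points if necessary, we may assume that this ratio is at least $1$.

Let $|y-y_0|\le1$. With probability $\gtrsim r^{-k}$, the vector $\xi$ has length at most $r+1$ and makes an angle of at most $1/(r+1)$ with $z_0-y$. In that case $|y+\xi-z_0|\le3$, and~\eqref{eq:harnack} gives $H_b(y+\xi)\ge4^{-\alpha}H_b(y_0)$ for every $b$. By~\eqref{eq:super}, $\sum_bt_b(y)/H_b(y_0)\gtrsim\Theta r^{-k}$. Consequently
\[
K\ge\int_{|y-y_0|\le1}\ell(|y-y_0|)\sum_b\frac{t_b(y)}{H_b(y_0)}\diff y\gtrsim\Theta r^{-k}.
\]
Since $\Theta\asymp\lambda/\lsym$, the result follows.
\end{proof}

\section{Discussion and extensions}\label{sec:discussion}

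\subsection{Interpretation of the results}

The bound of Theorem~\ref{thm:upper} can be written as
\[
\Lambda\lesssim\frac{\ell(r)}{A^{1-\sigma}\,\big(R^2\ell(R)\big)^{\sigma}} .
\]
The denominator is a weighted geometric mean of two quantities. The first is the interference created by a unit density of transmitters within distance $R$. The second is, up to a constant, what the same transmitters would create if none of them were close. Planning shifts weight from the first to the second, and the coloring problem limits how much.

The simulations of~\cite{PB} use $\ell(x)=(1+x)^{-4}$. For this path loss and single-band users, no blind plan exceeds the order $r^{-4}$, and no plan on three bands exceeds the order $r^{-3}$. Six bands reach the order $r^{-2}$, which no fixed number of bands can improve. These statements hold for fixed lengths without any assumption on $\chi(\R^2)$.

In~\eqref{eq:PB}, the widths enter only through the average $\mathfrak L$. Under planning, it is the largest width that matters. A class which uses more than half of the bands, with any fixed positive probability, brings the critical rate back to the order of $\lsym$.

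\subsection{Possible extensions}

Several cases are not settled here. For single-band users and $2\le K\le5$, we do not know the order of $G$ when $\alpha\ge3$, or when $\alpha\ge5/2$ and lengths are fixed. Theorem~\ref{thm:hopf} shows that the exponents must change for $K=2,3$ and large $\alpha$. We also do not know whether five bands can stabilize the pure power law.

For fixed lengths and $\alpha<5/2$, the exponent of $r^{\alpha-2}$ in the gain lies between $1/6$ and $1/(\chi(\R^2)-1)$ for two bands, and between $1/2$ and $1$ for four bands. By Theorem~\ref{thm:upper}, plans which beat either of our constructions by an unbounded factor would prove that the plane is six-colorable.

Finally, our upper bounds concern static plans. They do not cover policies which observe the state of the network, move users between bands, or silence them.

\section{Appendix}

\section*{A: Proof of Theorem~\ref{thm:criterion}}

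In this appendix, the positive constants $c,c',c''$ may depend on all the parameters.

\emph{Discretization.} Let $\zeta>1$. Since $E$ is compact and $\ell$ is positive and continuous, we can partition $E$ into finitely many Borel cells $E_i$, each with a single set of bands, and find numbers $a_{ik}\ge0$ such that
\[
a_{ik}\le w(e)a(e,e')\le\zeta a_{ik}\qquad\text{for all }e\in E_i,\ e'\in E_k .
\]
In particular $a_{ii}>0$. Let $\nu_i=\lambda\nu(E_i)$. We discard the cells with $\nu_i=0$, which receive no users and do not affect $\rho(T)$. The matrix $B=(\nu_ia_{ik})$ is conjugate to $(a_{ik}\nu_k)$. Comparing the powers of the latter with those of $\lambda T$ gives
\[
0<\rho(B)\le\lambda\rho(T)\le\zeta\rho(B).
\]

Let $X_i$ be the number of users in $E_i$, let $D_i$ be their total departure rate, and write $(aX)_i=\sum_ka_{ik}X_k$. By~\eqref{eq:rate},
\begin{equation}\label{eq:D}
\frac{X_i}{c+\zeta(aX)_i}\le D_i\le\frac{X_i}{(aX)_i-a_{ii}},
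\end{equation}
where the upper bound holds for $X_i\ge2$. Thus $D_i\le2/a_{ii}$ if $X_i\ge2$, and $D_i\le1/(\mathcal N_0\min w)$ otherwise. All the rates $D_i$ are therefore bounded. We denote by $\mathcal L$ the generator of the network.

\emph{Stability.} Assume that $\lambda\rho(T)<1$, and choose $\zeta$ with $\zeta^4\lambda\rho(T)<1$. The vector $u=\sum_{n\ge0}(\zeta^4B)^n\mathbf 1$ is positive and satisfies $Bu\le\zeta^{-4}u$. Let $x_i=X_i/u_i$ and $x^*=\max_ix_i$. Then $(aX)_i\le x^*u_i/(\zeta^4\nu_i)$. For every $i$ with $x_i\ge x^*/\zeta$, inequality~\eqref{eq:D} gives
\[
D_i\ge\frac{u_ix^*/\zeta}{c+u_ix^*/(\zeta^3\nu_i)}\ge\zeta\nu_i
\]
once $x^*$ is large. Choose $\beta>0$ with $e^{\beta/u_i}<\zeta$ for all $i$, and let $V=\sum_ie^{\beta x_i}$. For large $x^*$,
\[
\mathcal LV=\sum_ie^{\beta x_i}\big(1-e^{-\beta/u_i}\big)\big(\nu_ie^{\beta/u_i}-D_i\big)\le-c'e^{\beta x^*}+c''e^{\beta x^*/\zeta}.
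\]
Hence $\mathcal LV\le-1$ outside a set $\{x^*\le n_0\}$. By Dynkin's formula, the mean time needed to reach this set is at most the initial value of $V$.

On this set, the population is bounded, so the departure rate of each user is bounded below. From any of its states, the network thus empties within one unit of time with probability bounded below. Moreover, the mean of $V$ after that unit of time is bounded, because arrivals are Poisson. The network therefore empties after a geometrically bounded number of attempts, each of bounded conditional mean duration. This proves stability.

\emph{Transience.} Assume that $\lambda\rho(T)>1$, and choose $\zeta$ with $\lambda\rho(T)>\zeta^4$. By the Perron--Frobenius theorem, some non-zero vector $u\ge0$ satisfies $Bu=\rho(B)u\ge\zeta^3u$. Let $I=\{i:u_i>0\}$. For $i\in I$, let $x_i=X_i/u_i$, and let $x_*=\min_{i\in I}x_i$. Then $(aX)_i\ge\zeta^3x_*u_i/\nu_i$. For every $i\in I$ with $x_i\le\zeta x_*$, inequality~\eqref{eq:D} gives
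\[
D_i\le\frac{\zeta u_ix_*}{\zeta^3u_ix_*/\nu_i-a_{ii}}\le\frac{\nu_i}\zeta
\]
once $x_*$ is large. Choose $\beta>0$ with $e^{\beta/u_i}<\zeta$ for all $i\in I$, and let $V=\sum_{i\in I}e^{-\beta x_i}$. Since the $D_i$ are bounded, there is an $n_0$ such that, for $x_*>n_0$,
\[
\mathcal LV=\sum_{i\in I}e^{-\beta x_i}\big(1-e^{-\beta/u_i}\big)\big(D_ie^{\beta/u_i}-\nu_i\big)\le-c'e^{-\beta x_*}+c''e^{-\beta\zeta x_*}\le0 .
\]
By optional stopping, the probability of ever reaching $\{x_*\le n_0\}$ is at most $e^{\beta n_0}$ times the initial value of $V$. This is less than $1/2$ when $x_*$ is initially large. Such states are reached from the empty state with positive probability, by a finite run of arrivals without departures. The network is therefore transient. \qed

\section*{B: Proof of Lemma~\ref{lem:window}}

The diameter of $W$ is at most $R$. Hence $h\ge\underline h$ on $W$, and $\int_Wh\le A\int_Wt=\kappa R^2\underline h$.

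Since $\ell$ is continuous and non-increasing, there is a finite measure $\mu$ on $(0,R]$ such that $\ell(x)=\int\mathbf 1_{x\le s}\,\mu(\mathrm ds)$ for $0\le x\le R$. For $y\in W$, let $\tau_s(y)>0$ be the integral of $t$ over the points of $W$ within distance $s$ of $y$. Then
\[
h(y)=\int\tau_s(y)\,\mu(\mathrm ds),\qquad A=\int\pi s^2\,\mu(\mathrm ds).
\]
By the Cauchy--Schwarz inequality,
\[
\frac{A^2}{h(y)}\le\int\frac{\pi^2s^4}{\tau_s(y)}\,\mu(\mathrm ds).
\]
Cut $W$ into $\lceil R/s\rceil^2\le4R^2/s^2$ equal squares, each of diameter at most $s$. On each square, $\tau_s$ is at least the integral of $t$ over that square. Thus $\int_Wt/\tau_s\le4R^2/s^2$, and
\[
\int_W\frac th\le\frac1{A^2}\int\pi^2s^4\,\frac{4R^2}{s^2}\,\mu(\mathrm ds)=\frac{4\pi R^2}A ,
\]
which is the last claim. \qed

\end{document}
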